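# Equilibrium in Concave Memory Markets: Lower Bounds and a Conditionally Tight Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Memory Market Game of Wadhwa and Sultana, budgeted agents promote or bury events whose visibility is set by one softmax. With quadratic costs, gradient play is known to converge geometrically when a curvature ratio $K$ is below one. We study the $n$-agent games with quadratic costs and $K\le n$, in which every payoff is strongly concave in the agent's own effort. We construct markets with $K=O(d)$ whose equilibria all encode approximate fixed points of a given piecewise-linear network on $d$ nodes. It follows that finding an $\varepsilon$-equilibrium is PPAD-complete at inverse-polynomial $\varepsilon$. We also find one in time $((K+2)/\varepsilon)^{O(K+1)}$ times a fixed polynomial in the input length. If End-of-Line requires time exponential in its number of gates, this exponent is optimal up to a constant factor. Finally, with no complexity hypothesis, two groups of agents may have to exchange $\varepsilon^{-\Omega(1)}$ bits to reach an $\varepsilon$-equilibrium. This holds for a large constant $K$, constantly many events and at most $1/\varepsilon$ agents.

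## I. INTRODUCTION

An equilibrium predicts what a platform will display only if the participants can reach it. A firm that promotes one story takes attention from all others, and so changes what its rivals gain by promoting theirs. When this feedback is weak, repeated adjustment settles quickly. When it is stronger, each firm may still face an easy problem while the market as a whole faces a hard one.

Wadhwa and Sultana [1] model this competition as the Memory Market Game (MMG). For quadratic costs, their Theorem 2 gives a unique equilibrium and geometric convergence of projected-gradient play when

$$K:=\frac{5n\lambda^2M\hat g}{2c_{\min}}<1. \tag{1}$$

Here $n$ is the number of agents, $\lambda$ the softmax gain, $M$ the capacity, $\hat g$ the largest stake and $c_{\min}$ the smaller cost coefficient. The number of events does not enter. They also observe convergence in an example far outside this region. We ask how much of their guarantee any method can retain there. We assume $K\le n$, which keeps each agent's own problem strongly concave.

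There are four results. First, approximate equilibria remain computable in polynomial time for every fixed $K$, with an exponent of $1/\varepsilon$ that is linear in $K$ and free of the numbers of agents and events (Theorem 1). Second, a market with $K=O(d)$ can be forced to solve a $d$-dimensional fixed-point problem (Theorem 2). This construction is the main step. Third, equilibrium computation is PPAD-complete, and the linear exponent is necessary if End-of-Line needs time exponential in its number of gates (Theorem 3). Fourth, once $K$ exceeds an absolute constant, no finite-precision adjustment process driven by the public scores converges at a geometric rate independent of $n$ (Theorem 4 and Corollary 1). The last result is unconditional.

*Related literature:* One line of work concerns contests. Like [1], Drousiotis, Spirakis and Nikoletseas [2] compute the equilibrium of a logit contest when cost curvature dominates, using Rosen's condition [3]. Hardness is known for Tullock contests with increasing returns [4], and for mixed equilibria with finite effort menus and non-convex costs [5]. General concave games are PPAD-complete [6], but there the reduction may choose the form of the payoffs. Ours are fixed: linear stakes in a single softmax, less a quadratic cost. We know of no earlier complexity lower bound for this class.

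A second line solves aggregative games by enumerating the aggregate [7], [8]. This is exponential in the dimension of the aggregate, here the number of events. We enumerate only $O(K+1)$ quantities and recover the others by contraction, in the manner of a Lyapunov–Schmidt reduction. Our hard markets use feedback to hold a system near a bifurcation, an idea studied in control theory by Moreau and Sontag [9].

A third line supplies hard fixed-point problems [10]. Lemmas 2 and 3 adapt the path-following maps of Hirsch, Papadimitriou and Vavasis [11], the use of several copies to handle unreliable rounding [12], and Rubinstein's local version of End-of-Line [13]. Quasilinear-size reductions to generalized circuits are known, even in a robust form [14]. We need the number of nodes to be a free parameter, so we give direct proofs. The communication bound rests on a theorem of Göös and Rubinstein [15], and its reading in terms of dynamics follows Hart and Mansour [16].

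## II. THE GAME AND ITS RESPONSE MAP

### A. Agents, efforts and payoffs

We use the model of [1] with quadratic costs. There are $n$ agents and a set $\mathcal E$ of $m$ events, with importances $\omega_e\ge0$. Agent $i$ may act on $\mathcal E_i\subseteq\mathcal E$. It has a budget $B_i$ and a stake vector $\gamma_i\in\mathbb R^m$.

Preserving and suppressing the same event only adds cost, so we work with net efforts $y_i\in\mathbb R^m$. With $t_+=\max\{t,0\}$, the cost is

$$C(y_i)=\sum_e\big(c_r\,(y_i(e))_+^2+c_f\,(-y_i(e))_+^2\big).$$

The feasible set $Y_i$ consists of the vectors supported on $\mathcal E_i$ with $C(y_i)\le B_i$. The aggregate effort $\nu=\sum_iy_i$ determines allocations and payoffs:

$$x_e(\nu)=M\frac{\exp(\lambda(\omega_e+\nu_e))}{\sum_l\exp(\lambda(\omega_l+\nu_l))},\qquad U_i=\langle\gamma_i,x(\nu)\rangle-C(y_i).$$

Put $\hat g=\max_{i,e}|\gamma_i(e)|$ and $c_{\min}=\min\{c_r,c_f\}$, and let $K$ be the ratio defined in (1). We assume:

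**(A1)** The numbers $B_i,c_r,c_f,\lambda,M,\hat g$ are positive and finite.

**(A2)** $K\le n$.

We allow arbitrary stake vectors. Remark 1 shows that the reputational form used in [1] suffices for the lower bounds. In computational statements the data are rational, and $|I|$ is the input length.

**Definition 1 ($\varepsilon$-MME).** For $\varepsilon\in(0,1)$, a feasible profile is an *$\varepsilon$-Memory Market Equilibrium* if no agent can gain more than $\varepsilon(\lambda M\hat g)^2/(2c_{\min})$ by deviating.

This tolerance makes $\varepsilon$ independent of the units of effort and payoff. Multiply efforts and importances by $\lambda$, and payoffs and budgets by $\lambda^2/(2c_{\min})$. We may then assume

$$\lambda=M=1,\qquad c_{\min}=\tfrac12,\qquad K=5n\hat g.$$

The tolerance becomes $\varepsilon\hat g^2$, and (A2) becomes $\hat g\le1/5$. Unmarked norms are Euclidean or spectral.

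### B. The response map

The gradient of $\langle\gamma_i,x(\nu)\rangle$ is the vector $G_i(\nu)$ with entries $x_e(\gamma_i(e)-\langle\gamma_i,x\rangle)$. Define

$$b_i(v)=\arg\max_{y\in Y_i}\{\langle v,y\rangle-C(y)\},\qquad \mathcal R(\nu)=\sum_ib_i(G_i(\nu)).$$

To compute $b_i(v)$, restrict $v$ to $\mathcal E_i$, divide positive entries by $2c_r$ and negative entries by $2c_f$, and scale down if the budget is exceeded. Thus $|b_i(v)_e|\le|v_e|$. Since $C$ is $1$-strongly convex, $b_i$ is $1$-Lipschitz.

**Lemma 1 (Residual and regret).** *Under (A1)–(A2):*

1. *$U_i$ is $\frac12$-strongly concave in $y_i$.*
2. *$\mathcal R$ is $K/2$-Lipschitz, satisfies $|\mathcal R_e(\nu)|\le\frac25Kx_e(\nu)$, and has a fixed point.*
3. *If $\|\mathcal R(\nu)-\nu\|\le\sqrt\varepsilon/3$, then the efforts $y_i=b_i(G_i(\nu))$ form an $\varepsilon$-MME.*
4. *The aggregate $\nu$ of any $\varepsilon$-MME satisfies $\|\mathcal R(\nu)-\nu\|\le K\sqrt\varepsilon$.*

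*Proof.* By [1, Lemma 1(vi)], $\sum_q|\partial_p\partial_qx_e|\le\frac52x_e$ for all $p,e$. The Hessian of $\langle\gamma_i,x\rangle$ is therefore symmetric with absolute row sums at most $\frac52\hat g$. So $G_i$ is Lipschitz with constant $\frac52\hat g\le\frac12$. This gives part 1 and the Lipschitz bound in part 2. The rest of part 2 follows from $|G_i(\nu)_e|\le2\hat gx_e$ and Brouwer's theorem.

For part 3, the actual aggregate is $\mathcal R(\nu)$. Put $\Delta=G_i(\mathcal R(\nu))-G_i(\nu)$, so that $\|\Delta\|\le\frac56\hat g\sqrt\varepsilon$. By part 1 and the first-order condition for $b_i$, a deviation to $y'$ gains at most

$$\langle\Delta,y'-y_i\rangle-\tfrac14\|y'-y_i\|^2\le\|\Delta\|^2<\varepsilon\hat g^2.$$

For part 4, let $y_i'$ be the exact best response. Part 1 gives $\|y_i-y_i'\|\le2\hat g\sqrt\varepsilon$. The first-order condition gives $y_i'=b_i(G_i(\nu-y_i+y_i'))$. Hence $\|y_i-b_i(G_i(\nu))\|\le\frac32\|y_i-y_i'\|\le3\hat g\sqrt\varepsilon$. Sum over $i$. ∎

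## III. COMPUTATION AT BOUNDED CURVATURE

For large $K$ the response map need not contract. However, conservation of capacity allows only $O(K)$ events to have shares of order $1/K$ or more. The other events also interact through the agents' average stakes $\langle\gamma_i,x\rangle$. We show that fixing $O(K)$ linear combinations of these averages restores contraction.

**Theorem 1 (Upper bound).** *Under (A1)–(A2), an $\varepsilon$-MME can be computed deterministically in time*

$$\big((K+2)/\varepsilon\big)^{O(K+1)}\cdot\mathrm{poly}(|I|),$$

*where the polynomial does not depend on $K$.*

*Proof.* Put $k=10\lceil K\rceil$, so $n\hat g\le k/50$. Fix a fixed point $\nu^\star$ of $\mathcal R$, with allocation $x^\star$. By Lemma 1, $|\nu_e^\star|\le kx_e^\star/25$. Let $H=\{e:x_e^\star>1/k\}$ be the set of *heavy* events and $\mathcal L$ the set of the remaining, *light* events. Then $|H|<k$, and $\nu^\star_{\mathcal L}$ lies in $Q=[-\frac1{25},\frac1{25}]^{\mathcal L}$.

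*Guessing the heavy events.* Number the events in order of decreasing importance. For $j\in H$ put $a_j=\lceil|\nu_j^\star|\rceil$, so that $\sum_{j\in H}a_j\le2k$. At least $j-k$ light events precede $j$, and each has share at least $x_j^\star\exp(-1-a_j)$. Shares sum to one and $x_j^\star>1/k$, so $j\le k\exp(2+a_j)$.

There are $2^{O(k)}$ possible sequences $(a_j)$, and each allows at most $k^k\exp(4k)$ choices of indices. Thus $H$ belongs to an explicit list of $k^{O(k)}$ sets.

*Guessing $O(k)$ numbers.* Given $H$, let $\pi$ be the softmax of $\omega$ restricted to $\mathcal L$. For some $t^\star\in[0,2]$,

$$x_e^\star=t^\star\pi_e\exp(\nu_e^\star)\qquad(e\in\mathcal L).$$

If $\mathcal L$ is empty, omit all terms involving it. Let $\Gamma$ be the $n\times m$ matrix of stakes, and put $v^\star=\Gamma x^\star$ and $A=\Gamma_{\mathcal L}\operatorname{diag}(\pi)$. Let $\Pi$ be the orthogonal projector onto the $k$ leading left singular vectors of $A$, or onto its range if the rank is smaller. Then

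$$\|(\mathrm{Id}-\Pi)A\|\le\|A\|_F/\sqrt k\le\hat g\sqrt{n/k}\,\|\pi\|. \tag{2}$$

Put $h=\sqrt\varepsilon/(6k^2)$. Since $\|v^\star\|\le\hat g\sqrt n$, a grid of size $(k/h)^{O(k)}$ contains a triple $(\tilde x_H,t,\xi)$ with

$$\|\tilde x_H-x_H^\star\|_1\le h,\qquad|t-t^\star|\le h,\qquad\|\xi-\Pi v^\star\|\le h\hat g\sqrt n.$$

*Recovering the rest.* For $w\in Q$ define

$$p=\big(\tilde x_H,(t\pi_e\exp w_e)_{e\in\mathcal L}\big),\qquad v=\xi+(\mathrm{Id}-\Pi)\Gamma p,$$

$$\Psi(w)=\sum_ib_i\big(p\circ(\gamma_i-v_i\mathbf 1)\big),$$

where $\circ$ is the entrywise product. Starting from $w=0$, repeatedly replace $w$ by the projection of $\Psi(w)_{\mathcal L}$ onto $Q$.

Consider the correct guess, and put $\Delta=\|w-\nu^\star_{\mathcal L}\|$. Let $p^\circ$ be $p$ with $(x_H^\star,t^\star)$ in place of $(\tilde x_H,t)$. Then $\|p-p^\circ\|_1\le3h$ and $\|p\|\le2$. Since $t^\star\pi_e\le1.05\,x_e^\star$ on $\mathcal L$,

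$$\|t^\star\pi\|_\infty\le\frac{1.05}k,\qquad\|t^\star\pi\|\le\frac{1.05}{\sqrt k}.$$

Also $\|\exp w-\exp\nu^\star_{\mathcal L}\|\le1.05\Delta$, so $\|p-x^\star\|\le2\Delta/k+3h$. Next,

$$v-v^\star=(\xi-\Pi v^\star)+(\mathrm{Id}-\Pi)\Gamma(p-p^\circ)+t^\star(\mathrm{Id}-\Pi)A(\exp w-\exp\nu^\star_{\mathcal L}),$$

and (2) gives $\|v-v^\star\|\le\hat g\sqrt n\,(2\Delta/k+4h)$.

The argument of $b_i$ differs from $G_i(\nu^\star)$ by $(p-x^\star)\circ(\gamma_i-v_i^\star\mathbf 1)-(v_i-v_i^\star)p$. Summing over agents,

$$\|\Psi(w)-\nu^\star\|\le2n\hat g\|p-x^\star\|+2\sqrt n\,\|v-v^\star\|\le n\hat g\Big(\frac{8\Delta}k+14h\Big)\le\frac{\Delta+kh}2.$$

Initially $\Delta\le k$, and projection onto $Q$ does not increase the error. After $\lceil\log_2(1/h)\rceil$ iterations, $\nu=\Psi(w)$ is within $2kh$ of $\nu^\star$. Its residual $\|\mathcal R(\nu)-\nu\|$ is at most $(1+K/2)2kh\le\sqrt\varepsilon/6$.

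Run the iteration for every guess, keep the candidate of least residual, and apply Lemma 1(3). The estimates leave constant-factor slack, so polynomially many bits suffice for the exponentials, square roots and singular subspace. Rounding the final efforts toward zero preserves feasibility. ∎

For every fixed $K$, this is a fully polynomial approximation scheme. It is weaker than the guarantee of [1] in two ways: the exponent grows with $K$, and a power of $1/\varepsilon$ replaces $\log(1/\varepsilon)$. The next two sections address both.

## IV. A MARKET THAT COMPUTES

Write $[t]_R$ for $t$ truncated to $[-R,R]$.

**Definition 2 (Clipped network).** A *clipped network* with $d$ nodes is a map $F:\mathbb R^d\to\mathbb R^d$ of the form

$$F_e(z)=\sum_{j\in J_e}[\ell_j(z)]_{R_j},\qquad\ell_j(z)=w_{j0}+\sum_{l=1}^dw_{jl}z_l.$$

The finite sets $J_e$ of *terms* are disjoint, $R_j>0$, and $w_{je}=0$ for $j\in J_e$. The *weight* of $F$ is $\sum_j\big(1+R_j+\sum_{l\ge0}|w_{jl}|\big)$.

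We want one event for each node. Two events with shares of order $1/d$ interact only at order $d^{-2}$ per unit of stake, so a direct encoding would need very large stakes. Instead, one group of agents with total stake $O(d)$ brings all $d$ events close to the fold of the equation $\nu=\theta\exp\nu$. There, very small efforts are strongly amplified.

That equation also has a second root, which could create unwanted equilibria. A monitor event removes them: it lowers $\theta$ whenever any event takes the upper root.

**Theorem 2 (Embedding at linear curvature).** *There is an absolute constant $C_0$ with the following property. Given a rational clipped network $F$ with $d$ nodes, a bound $W\ge1$ on its weight, and $\zeta\in(0,1)$, one can construct an MMG and numbers $\varepsilon,\sigma\ge(\zeta/(2dW))^{C_0}$ such that:*

1. *(A1)–(A2) hold, $c_r=c_f$, $m=d+3$ and $K\le C_0d$.*
2. *For a designated event $\mathsf r$, at every $\varepsilon$-MME the vector*
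$$z_e=\frac1\sigma\Big(\frac{d\,x_e}{x_{\mathsf r}}-1\Big),\qquad e=1,\dots,d,$$
*satisfies $\|F(z)-z\|_\infty\le\zeta$.*

*The construction takes time polynomial in the length of $F$, $d$, $W$ and $1/\zeta$.*

*Proof.* All implied constants are absolute. Let $c_0>0$ be a sufficiently small absolute constant, and set

$$\delta=\frac{c_0\zeta}{d^2W},\qquad\sigma=\frac{\delta^8}{d^2},\qquad s=1-\delta,\qquad\psi(t)=t\exp(-t),$$

$$u_\star=\exp s,\qquad Z_\star=2u_\star+201,\qquad\alpha=\psi(s)Z_\star^2,\qquad\beta=\delta d^2Z_\star^2/u_\star^2.$$

Note that $d\sqrt\sigma=\delta^4$.

*Events and blocs.* The *signal* events $1,\dots,d$ have importance $0$. A *reference* event $\mathsf r$ and a *monitor* event $\mathsf c$ have importance $\ln d$. A bystander $\mathsf o$, on which nobody acts, has importance $\ln(200d)$. Below, $e$ and $l$ range over signal events. Put $u=\exp\nu$ entrywise, and

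$$U=\frac1d\sum_eu_e+u_{\mathsf r},\qquad Z=U+u_{\mathsf c}+200.$$

The shares are $x_e=u_e/(dZ)$, $x_{\mathsf r}=u_{\mathsf r}/Z$, $x_{\mathsf c}=u_{\mathsf c}/Z$ and $x_{\mathsf o}=200/Z$. In particular $u_e=u_{\mathsf r}(1+\sigma z_e)$.

Take $c_r=c_f=\frac12$. Then $b_i$ restricts its argument to $\mathcal E_i$ and projects onto the ball of *radius* $\sqrt{2B_i}$. We first use the large agents, or *blocs*, of Table I. They are split at the end to secure (A2).

**Table I.** The blocs. Unlisted stakes are zero.

| Bloc | Acts on | Stakes | Radius |
|---|---|---|---|
| Booster | $1,\dots,d$ | $-\alpha d$ in $\mathsf c$ | $2\alpha d$ |
| Reference | $\mathsf r$ | $-\alpha$ in $\mathsf c$ | $1$ |
| Monitor | $\mathsf c$ | $4\alpha d$ in each signal; $-4\alpha(d-1)$ in $\mathsf r$; $-\alpha u_\star/50$ in $\mathsf o$ | $8\alpha d$ |
| Term $j\in J_e$ | $e$ | $-\beta w_{jl}$ in signal $l$; $-\beta(\sigma w_{j0}-\sum_{l\ge1}w_{jl})/d$ in $\mathsf r$ | $\sigma\delta R_j$ |

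The booster's and monitor's budgets never restrict their responses, because $\|G_i\|\le2\|\gamma_i\|_\infty$. Define

$$\theta=\frac{\alpha u_{\mathsf c}}{Z^2},\qquad D=\sum_e(u_e-u_{\mathsf r})+u_{\mathsf r}-u_\star,\qquad\chi_e=\frac{u_eu_{\mathsf r}Z_\star^2}{u_\star^2Z^2}.$$

Suppose that $\nu_{\mathsf o}=0$ and $\|\mathcal R(\nu)-\nu\|_\infty\le\sigma^2$. Substituting Table I into $G_i$ gives the following equations, each with error at most $\sigma^2$:

$$\nu_e\approx\theta u_e+\sigma\delta\sum_{j\in J_e}[\chi_e\ell_j(z)]_{R_j}, \tag{3}$$

$$\nu_{\mathsf r}\approx\min\{1,\theta u_{\mathsf r}\}, \tag{4}$$

$$\nu_{\mathsf c}\approx-4\theta D. \tag{5}$$

We show in five steps that they imply $\|F(z)-z\|_\infty\le\zeta$.

*Step 1: the lower root.* The function $\psi$ has its maximum at $1$. Integrating $\psi'(t)=(1-t)\exp(-t)$ gives

$$\psi(t')-\psi(t)\ge(t'-t)^2/6\qquad(t\le t'\le1). \tag{6}$$

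By (3), $|\nu_e-\theta u_e|\le\sigma$. Since $\theta>0$, we get $\nu_e\ge-\sigma$, and hence $|\psi(\nu_e)-\theta|\le2\sigma$. Therefore $\theta\le\psi(1)+2\sigma$.

By (4), $-\sigma^2\le\nu_{\mathsf r}\le1+\sigma^2$. Thus $\theta u_{\mathsf r}\le1+O(\sigma)$, and (4) also gives $\psi(\nu_{\mathsf r})=\theta+O(\sigma)$.

Let $a\in(0,1]$ solve $\psi(a)=\min\{\theta,\psi(1)\}$. Applying (6) to $\min\{\nu_{\mathsf r},1\}$ and to each $\nu_e\le1$,

$$\nu_{\mathsf r}=a+O(\sqrt\sigma),\qquad\nu_e=a+O(\sqrt\sigma)\ \text{ whenever }\nu_e\le1. \tag{7}$$

Every signal, including any with $\nu_e>1$, thus has $u_e\ge u_{\mathsf r}-O(\sqrt\sigma)$. It follows that $D\ge-u_\star$, and (5) gives $\nu_{\mathsf c}\le4+O(\sigma)$. In particular $u_{\mathsf c}\le60$.

*Step 2: the gain.* By the choice of $\alpha$,

$$\ln\theta-\ln\psi(s)=\nu_{\mathsf c}-2\ln\frac{U+\exp\nu_{\mathsf c}+200}{Z_\star}.$$

The right side vanishes at $(\nu_{\mathsf c},U)=(0,2u_\star)$. On the convex region $\nu_{\mathsf c}\le\ln60$, $U>0$, its partial derivatives lie in $[\frac12,1]$ and $[-\frac1{100},0]$ respectively. The mean value theorem gives

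$$\ln\theta-\ln\psi(s)=\mu_1\nu_{\mathsf c}-\mu_2(U-2u_\star) \tag{8}$$

for some $\mu_1\in[\frac12,1]$ and $\mu_2\in[0,\frac1{100}]$.

*Step 3: no signal takes the upper root.* Suppose $\nu_e=1+t$ with $t>0$. By Step 1, $D\ge u_e-u_\star-O(\delta^4)$, so

$$\theta D\ge1+t-\exp(-\delta)-O(\delta^4).$$

By (5), $\nu_{\mathsf c}\le-4t-2\delta$.

We have $\psi(1-t)\le\psi(1+t)$. This is clear for $t\ge1$, and for $t<1$ it is the inequality $\exp(2t)\le(1+t)/(1-t)$. Since $\psi(1+t)=\psi(a)+O(\sigma)$, (6) gives $a\ge1-t-O(\sqrt\sigma)\ge s-t$. Hence

$$U-2u_\star\ge2\exp a-2u_\star-O(\delta^4)\ge-6t-O(\delta^4).$$

The right side of (8) is therefore at most $-1.9t-\delta+O(\delta^4)$.

On the other hand, $\theta\exp(1+t)\ge1-\sigma$ and $\ln\psi(s)\le-1$. So the left side of (8) is at least $-t-2\sigma$. For small $\delta$ this is a contradiction, whatever the size of $t$.

*Step 4: the market sits near the fold.* Now (7) applies to every signal. Thus $D=\exp a-u_\star+O(\delta^4)$ and $U=2\exp a+O(\delta^4)$. Also $\ln\theta=\ln\psi(a)+O(\sigma)$, with no error when $\theta\le\psi(1)$. Equations (5) and (8) give

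$$\big(\ln\psi(a)-\ln\psi(s)\big)+(4\theta\mu_1+2\mu_2)(\exp a-\exp s)=O(\delta^4).$$

Both summands have the sign of $a-s$. The first has magnitude at least $(a-s)^2/2$, because $(\ln\psi)'(t)\ge1-t$ on $(0,1]$. Hence $a=s+O(\delta^2)$. It follows that

$$\nu_{\mathsf c}=O(\delta^2),\qquad\chi_e=1+O(\delta^2),\qquad\theta u_{\mathsf r}=1-\delta+O(\delta^2)<1.$$

*Step 5: amplification.* The cap in (4) is now inactive. Subtract (4) from (3), and use $|[\chi t]_R-[t]_R|\le|\chi-1|R$ for $\chi>0$:

$$\ln(1+\sigma z_e)-\theta u_{\mathsf r}\,\sigma z_e=\sigma\delta\big(F_e(z)+O(\delta^2W)\big)+O(\sigma^2).$$

By (7), $\sigma z_e=O(\sqrt\sigma)$. The left side therefore equals $\sigma z_e(\delta+O(\delta^2))$. Since $|F_e(z)|\le W$, we obtain $z_e=F_e(z)+O(\delta W)$. The error is at most $\zeta$ when $c_0$ is small.

*Rounding and splitting.* Uniformly in $\nu$, the map $\mathcal R$ is Lipschitz in the importances, stakes and radii, with a constant polynomial in $d$ and $W$. Round these data to $O(\log(1/\sigma))$ bits, keeping the radii positive, so that $\mathcal R$ changes by at most $\sigma^2/2$.

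Put $g_0=1/(10(W+3))$. Replace a bloc with stakes $\gamma$ and radius $R$ by $N=1+\lfloor\|\gamma\|_\infty/g_0\rfloor$ agents, each with stakes $\gamma/N$ and radius $R/N$. This leaves $\mathcal R$ unchanged and gives $\hat g\le g_0$, so (A2) holds.

There are at most $W+3$ blocs. Their norms $\|\gamma\|_\infty$ sum to at most $O(d)+\beta W=O(d)$. Hence

$$K\le5ng_0\le5(W+3)g_0+O(d)\le C'd$$

for an absolute constant $C'$. Take $\varepsilon=(\sigma^2/(2C'd))^2$. By Lemma 1(4), every $\varepsilon$-MME has residual at most $\sigma^2$ for the unrounded map, so Steps 1–5 apply. ∎

The bound on $K$ involves neither $W$ nor $\zeta$. A more complicated network needs more agents and a smaller $\varepsilon$, but no more curvature. Moreover, the agents representing a term depend only on that term and on $(d,W,\zeta)$.

**Remark 1 (Reputational stakes).** In [1], stakes have the form $\gamma_i(e)=\rho\theta_e\big(\mathbf 1_{\{i\in e\}}-\sum_{k\ne i}\beta_{ik}\mathbf 1_{\{k\in e\}}\big)$, where $i\in e$ means that $i$ is named in $e$ and $\beta_{ik}\ge0$. Our games can be put in this form. Subtract $\hat g$ from every stake. This changes no incentive and makes all stakes nonpositive. In each event name one new agent, with an empty eligibility set and no rivals, and set $\rho\theta_e=\hat g$. Suitable $\beta_{ik}\ge0$ then give the original agents their stakes. Theorem 2 survives with different constants.

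## V. LOWER BOUNDS

### A. Hard networks with few nodes

A *path system* is a loopless directed graph with in-degrees and out-degrees at most one. It comes with a *start* vertex that has a successor and no predecessor. A *solution* is any other vertex incident to exactly one edge.

In End-of-Line, the vertices are bit strings. A Boolean circuit of fan-in two reports whether a vertex has a successor and a predecessor, and gives their labels. The *size* $S$ counts inputs and gates. The usual formulation of this PPAD-complete problem [10], [12] converts to this one with a constant-factor increase in size.

Let $[q]=\{0,\dots,q-1\}$, with $q$ at least a suitable absolute constant. A *$q$-ary circuit* is an acyclic circuit whose wires carry values in $[q]$. Each non-input wire is a sum of at most $q$ *tables*. A table is an arbitrary $[q]$-valued function of $O(1)$ earlier wires, and the sums are required to stay in $[q]$.

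**Lemma 2 (Packing).** *For $1\le k\le S$, an End-of-Line instance of size $S$ reduces to a path system whose neighbours are computed by a $q$-ary circuit with $O(k)$ wires, where $q=O(S+3^{S/k})$. The number of wires is at most $q$, and the reduction takes time $q^{O(1)}$.*

*Proof.* Let $\tau(u)\in\{0,1\}^S$ be the transcript of the circuit on input $u$: the inputs, followed by the gate values in topological order. The new vertices are pairs of tapes in $\{0,1,*\}^S$, where $*$ is a blank. Represent $u$ by $(\tau(u),*^S)$.

Replace each edge $u\to w$ by a path. It writes $\tau(w)$ on the second tape from left to right, erases the first tape from right to left, and then swaps the tapes. Writing and erasing proceed one symbol per step. All other pairs are isolated. Each interior vertex of such a path has a complete tape, which identifies the edge. The paths are therefore internally disjoint, and the new solutions represent the old ones.

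Each of the following flags is a conjunction of $O(S)$ tests on $O(1)$ symbols:

- A given tape is entirely blank; or it has no blanks.
- The blanks of a given tape form a suffix, and its written gate values are correct.
- A given tape reports a successor; or it reports a predecessor.
- The successor label on the first tape agrees with the written input symbols of the second; or the predecessor label on the second agrees with those of the first.

These $O(1)$ flags determine whether a pair has a successor or a predecessor. They also determine which write, erase or swap leads to it. Given the flags, each symbol of that neighbour depends on $O(1)$ old symbols at fixed positions.

Pack each tape into at most $k$ words of at most $\lceil S/k\rceil$ ternary symbols, and add a flag stating that all words are legal codes. A flag needs two wires: one counts the failed tests, and the other compares the count with zero. An output word needs one wire, since it is a sum of symbols times powers of $3$, and each summand is a table. Take $q$ to be a sufficiently large constant times $S+3^{\lceil S/k\rceil}$. ∎

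**Lemma 3 (From paths to networks).** *Let a path system on $[q]^b$ be given by a $q$-ary circuit with $k\le q$ wires, inputs included. In time $q^{O(1)}$ one can construct a clipped network $F$ with $O(k)$ nodes and weight $q^{O(1)}$, and a number $\zeta=q^{-O(1)}$, with the following property. Whenever $\|F(z)-z\|_\infty\le\zeta$, rounding designated coordinates of $z$ identifies a solution, and these coordinates are within $1/4$ of integers. Each term of $F$ depends on at most one table of the circuit.*

*Proof.* Distances in this proof are in the maximum norm.

*Lattice paths.* Translate labels modulo $q$ so that the start is $0$, and put $N=2b+2$. Replace an edge $u\to w$ by the path in $[q]^N$ through

$$(1,u,u,0),\quad(1,u,w,0),\quad(1,u,w,1),\quad(1,w,w,1),\quad(1,w,w,0).$$

Each leg corrects the coordinates in increasing order, by unit steps. An interior lattice point identifies $u$ if its last coordinate is $0$, and $w$ otherwise. So these paths are internally disjoint. Add a *first edge* from the origin to $(1,0,0,0)$.

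Let $\mathcal P\subset\mathbb R^N$ be the union of all these unit segments. It is a disjoint union of directed paths and cycles. Its ends other than the origin represent the solutions.

For $v\in[q]^N$, let $\beta^+$ and $\beta^-$ be the unit vectors from $v$ to its successor and predecessor in $\mathcal P$, or zero where there is none. A $q$-ary circuit with $O(k)$ wires computes them, as two bits per coordinate. It applies the given circuit to both middle blocks of $v$ and then scans the coordinates. Indeed, $y$ lies on the leg from $u$ to $w$ exactly when, for some $i$, it agrees with $w$ before $i$, agrees with $u$ after $i$, and has $y_i$ between $u_i$ and $w_i$. The next step is at the first disagreement with $w$, and the previous step is at the last disagreement with $u$.

*A map that follows the paths.* Put $h=1/100$ and $\rho(p)=\operatorname{dist}(p,\mathcal P)$. Let $\hat p$ be obtained by applying to each coordinate of $p$ the function that equals $i$ on $[i-3h,i+3h]$ for each integer $i$ and is linear in between. Then $\|\hat p-p\|_\infty\le3h$, and $\hat p\in\mathcal P$ whenever $\rho(p)\le3h$.

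Let $\xi(\rho)$ equal $1/5$ for $\rho\le h$ and $-1/5$ for $\rho\ge2h$, and be linear in between. Let $t(\rho)=\min\{q,(q/h)(\rho-2h)_+\}$.

If $\rho(p)\le3h$, move from $\hat p$ along $\mathcal P$ by signed arclength $\xi(\rho(p))$, stopping if an end is reached. Call the result $y$, and set

$$\Phi(p)=\big(y-t(\rho(p))\mathbf 1\big)_+.$$

Otherwise set $\Phi(p)=0$.

We claim that $\|\Phi(p)-p\|_\infty\le h$ places $p$ within $1/4$ of an end other than the origin. Note that then $\|\Phi(p)-\hat p\|_\infty\le4h$. A completed move of arclength $1/5$ passes at most one corner, so it covers distance at least $1/10$.

If $\Phi(p)\in\mathcal P$, then $\rho(p)\le h$. The move is forward and $y=\Phi(p)$. It covers distance at most $4h<1/10$, so it stopped at a sink.

If $\Phi(p)\notin\mathcal P$, then $2h<\rho(p)\le3h$ and the move is backward. Moreover $\hat p$ is not on the first edge, since otherwise $\Phi(p)$ would be on it too. The first coordinate of $\hat p$ is therefore $1$, which forces $t(\rho(p))\le4h$. Thus $\|y-\hat p\|_\infty\le8h<1/10$. The move stopped at a source, and this source is not the origin.

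In both cases $p$ is within $1/5+3h<1/4$ of that end, proving the claim.

*A local formula.* Let $p\in[-h,q-1+h]^N$. For $j\in\{1,2\}$ put $v=\lfloor p+\frac j3\mathbf 1\rfloor\in[q]^N$, so that $\|p-v\|_\infty\le2/3$. With $\beta^\pm$ evaluated at $v$, define

$$\rho'=\min_\pm\big\|p-v-\langle\beta^\pm,p-v\rangle_+\,\beta^\pm\big\|_\infty+\mathbf 1_{\{\beta^+=\beta^-=0\}},$$

$$\phi=\langle\beta^+,\hat p-v\rangle_+-\langle\beta^-,\hat p-v\rangle_++\xi(\rho'),$$

$$\Phi^{(j)}=\big(v+\phi_+\beta^++(-\phi)_+\beta^--t(\rho')\mathbf 1\big)_+.$$

A lattice edge not containing $v$ is at distance at least $1$ from $v$, and $2/3+3h+1/5<1$. So if $\rho(p)\le3h$, the nearest point of $\mathcal P$ and the whole move lie on edges at $v$. Then $\rho'=\rho(p)$ and $\Phi^{(j)}=\Phi(p)$. If $\rho(p)>3h$, then $\rho'>3h$ and both maps vanish. Thus $\Phi^{(j)}=\Phi(p)$ in every case.

Now replace the floor by a continuous staircase that is exact except within $h$ of the jumps. Define the masks

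$$\mu_j(p)=\min_l\,\min\Big\{q,\ \frac qh\Big(\operatorname{dist}\big(p_l+\tfrac j3,\mathbb Z\big)-h\Big)_+\Big\}.$$

If $\mu_j>0$, copy $j$ rounds correctly. Truncate the output of each copy to $[0,q-1]^N$, so that it stays in this range even when rounding fails.

If $\Phi(p)\ne0$, all but at most one coordinate of $p$ are within $3h$ of integers. The remaining coordinate cannot be within $2h$ of a jump of both staircases, so one mask equals $q$. Therefore, coordinatewise,

$$\Phi(p)=\max_{j=1,2}\min\{\mu_j,\Phi^{(j)}\}, \tag{9}$$

regardless of what a copy with zero mask computes.

*The network.* On a bounded range, a continuous piecewise-linear function of one affine form is a sum of clipped terms. So are the maximum and minimum of two affine forms. The product of a bit $\beta$ and a number $t\in[-1,1]$ equals $\max\{\min\{t,\beta\},-\beta\}$. Apart from the circuit for $\beta^\pm$, formula (9) thus takes $O(N)$ nodes.

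A table reading wires $a_0,\dots,a_{c-1}$ is a function of the integer $\sum_ia_iq^i$. Extend it to a piecewise-linear function that is constant within $1/4$ of each integer. This takes $q^{O(1)}$ terms, so each wire needs one node.

Finally, add $N$ nodes holding $p$, whose rule is the computed value of (9), truncated to $[0,q-1]$. No node reads itself. There are $O(k)$ nodes, and the weight is $q^{O(1)}$.

Suppose every node errs by at most $\zeta$, a sufficiently small inverse power of $q$. Then $p\in[-h,q-1+h]^N$. In a copy with positive mask, induction along the circuit shows that every table returns its exact value. The remaining computation has a constant number of stages, each amplifying errors by at most $q^{O(1)}$; along an iterated maximum or minimum, errors only add. A copy with zero mask contributes a value of magnitude at most $q^{O(1)}\zeta$ to (9). Hence $\|\Phi(p)-p\|_\infty\le q^{O(1)}\zeta\le h$, and the claim applies. ∎

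### B. Running time

The Exponential Time Hypothesis for PPAD [13], [17] states that End-of-Line requires deterministic time $2^{\tilde\Omega(S)}$. For a bound that is tight up to a constant in the exponent, we use a stronger form without logarithmic losses.

**(H)** For some $c>0$, no deterministic algorithm solves End-of-Line in time $O(2^{cS})$.

**Theorem 3 (Time lower bounds).** *Consider the problem of finding an $\varepsilon$-MME under (A1)–(A2).*

1. *The problem is PPAD-complete. For each fixed $\eta>0$, hardness holds with $c_r=c_f$, with $K\le n^\eta$, and with $1/\varepsilon$ polynomial in $|I|$.*
2. *Under the Exponential Time Hypothesis for PPAD, no deterministic algorithm runs in time $(|I|/\varepsilon)^{O(1+K^{1-\eta})}$, for any fixed $\eta\in(0,1)$.*
3. *Under (H), there is $c'>0$ such that, for every sufficiently large constant $\bar K$, no deterministic algorithm solves all instances with $K\le\bar K$ in time $O\big((|I|/\varepsilon)^{c'\bar K}\big)$.*

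*Proof.* Compose Lemma 2, Lemma 3 and Theorem 2. For an absolute constant $C_1$ and every $1\le k\le S$, this reduces End-of-Line of size $S$ to a game with

$$K\le C_1k,\qquad |I|,\ 1/\varepsilon\le(S\,2^{S/k})^{C_1}. \tag{10}$$

The reduction and decoding take time $O((S2^{S/k})^{C_1})$.

For $k=S$ the reduction is polynomial, which proves hardness. Splitting every agent into the same number of equal copies changes neither $\mathcal R$ nor $K$. So we can also arrange $K\le n^\eta$ and $n\ge1/\varepsilon$ at polynomial cost.

For membership, $\mathcal R$ maps $[-K,K]^m$ into itself, is Lipschitz, and can be approximated in polynomial time. Finding a point of small residual for such a map is in PPAD [10], [18], and Lemma 1(3) converts it to an $\varepsilon$-MME. This proves part 1.

With $k=S$, an algorithm as in part 2 would solve End-of-Line in time $2^{O(S^{1-\eta}\log S)}$, contrary to the hypothesis.

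For part 3, take $k=\lfloor\bar K/C_1\rfloor\ge\bar K/(2C_1)$. By (10), the supposed algorithm solves End-of-Line in time

$$\mathrm{poly}(S)\cdot2^{(4C_1^2c'+C_1/k)S}.$$

Choose $c'=c/(16C_1^2)$. Once $k\ge4C_1/c$, this is $O(2^{cS})$, contradicting (H). ∎

Under (H), Theorems 1 and 3 show that the best exponent of $|I|/\varepsilon$ grows as $\Theta(K)$. Part 1 also limits the dependence on $n$ in (1). Replacing $n$ there by $n^{1-\eta}$ would admit PPAD-hard games.

### C. Adjustment dynamics

Theorem 3 limits computation. We now allow unlimited computation and limit only the exchange of information.

Divide the agents between two parties. Importances and cost coefficients are public. Each party knows the stakes, budgets and eligibility sets of its own agents, and must output their efforts.

We use the following result of Göös and Rubinstein [15, Theorem 2 and Section 2.1]. For arbitrarily large $V$ there is a public graph of bounded degree on $V$ vertices, in which each party holds one symbol from a fixed alphabet per edge. The successor and predecessor pointers of a vertex are fixed functions of the symbols on its incident edges, and point to neighbours or to the vertex itself. A directed edge is present when the pointers at its two ends agree. Solving this End-of-Line problem with bounded error requires $\tilde\Omega(V)$ bits of randomized communication.

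**Theorem 4 (Communication at constant curvature).** *There are absolute constants $K_0,m_0,c_1>0$ such that the following holds for arbitrarily small $\varepsilon$. Consider the games satisfying (A1)–(A2) with $c_r=c_f$, $K\le K_0$, $m\le m_0$ and $n\le1/\varepsilon$. Any randomized protocol that finds an $\varepsilon$-MME of every such game with probability at least $2/3$ exchanges at least $\varepsilon^{-c_1}$ bits in the worst case.*

*Proof.* Take an instance of the problem of [15]. With $O(1)$ bits the parties check that the designated vertex has a successor and no predecessor. If it does not, it is itself a valid answer.

Otherwise, ignoring loops, we have a path system. The neighbours of a vertex $v$ depend on $v$ and on $O(1)$ symbols of each party, namely those on edges incident to $v$ or to its neighbours in the public graph. So a $V$-ary circuit with $O(1)$ wires computes them. One table returns the first party's symbols, another returns the second party's, and all other tables are public.

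Lemma 3 gives a network with $d=O(1)$ nodes and public bounds $W=V^{O(1)}$ and $\zeta=V^{-O(1)}$. Each term is known to at least one party. Apply Theorem 2, and assign the agents of each bloc to a party that knows it. No communication is needed to set up this game. It has $K,m=O(1)$ and $n,1/\varepsilon\le V^{O(1)}$. Decrease $\varepsilon$ to a fixed inverse power of $V$ so that $n\le1/\varepsilon$.

From an $\varepsilon$-MME, the parties exchange their aggregate efforts on the $O(1)$ events to $O(\log V)$ bits. This determines $z$ to within $1/8$, and hence a solution. The protocol must therefore use $\tilde\Omega(V)\ge\varepsilon^{-c_1}$ bits. ∎

Call an adjustment process *score-driven* if each agent chooses its next effort from the public data, its own data and history, and the past aggregates $\nu$. Randomness and unlimited memory are allowed. Efforts are written with $\mathrm{polylog}(1/\varepsilon)$ bits. Finite-precision versions of projected-gradient play, extragradient play and simultaneous best response are of this form.

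**Corollary 1 (No uniform geometric rate).** *Suppose that, in every game of Theorem 4, a score-driven process is at an $\varepsilon$-MME in round $T$ with probability at least $2/3$. Then $T\ge\varepsilon^{-c_1}/\mathrm{polylog}(1/\varepsilon)$.*

*Proof.* The two parties simulate a round by exchanging the sums of their agents' efforts. Since $m\le m_0$ and $n\le1/\varepsilon$, this takes $\mathrm{polylog}(1/\varepsilon)$ bits. Apply Theorem 4. ∎

For $K<1$, by contrast, Lemma 1 shows that iterating $\mathcal R$ from zero needs only $O(\log(1/\varepsilon))$ rounds, whatever $n$ is. The corollary rules out such a guarantee at $K_0$. It does not exclude geometric convergence at a rate that deteriorates polynomially with the number of agents.

## VI. CONCLUSIONS

For quadratic costs and $K\le n$, the curvature ratio of [1] governs the worst-case cost of finding an equilibrium well beyond the region it was introduced to certify. Approximation takes polynomial time at every fixed $K$, with an exponent linear in $K$, and under (H) that growth is necessary. Without any complexity hypothesis, score-driven processes lose geometric convergence uniform in $n$ at some constant $K$.

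The constants in our construction are large, and we do not locate the smallest $K$ at which this loss occurs. The hard markets use restricted eligibility sets, many agents and a tolerance that shrinks with the instance. We leave open whether the same bounds hold when every agent may act on every event, and whether the problem stays hard at a fixed tolerance.
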